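\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cn}{\mathbb{C}^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\op}[1]{\|{#1}\|_{\mathrm{op}}}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Beating the global optimum in phase synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

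\begin{abstract}
In the synchronization of $n$ phases under Gaussian noise of level $\sigma=o(\sqrt n)$, the eigenvector estimator, the generalized power method and the maximum likelihood estimator (MLE) all have the same error to first order. We ask which of them lands closer to the signal. The MLE beats the eigenvector estimator with probability $\Phi(\sigma/\sqrt8)+o(1)$. The largest probability with which any estimator beats the MLE is $\Phi(\sigma^3/(\sqrt{32}\,n))+o(1)$. Thus the MLE is unbeatable exactly when $\sigma=o(n^{1/3})$. For $\sigma\gg n^{1/3}$, it loses with probability tending to one to each fixed iterate of the generalized power method from the third on. We also find the second term of the minimax risk, and show that the MLE exceeds that risk by $(1+o(1))\sigma^8/(64n^3)$. Three power iterations with a suitable inertia remove this excess to leading order.
\end{abstract}

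\section{Introduction}

Phase synchronization asks for a vector $z\in\Cn_1=\{x\in\Cn:|x_1|=\cdots=|x_n|=1\}$, given the Hermitian matrix
\begin{align}
C=zz^*+\sigma W. \label{eq:C}
\end{align}
Here $W$ has zero diagonal, and its entries above the diagonal are independent standard complex Gaussians, with $\E|W_{ij}|^2=1$. An \emph{estimator} is any measurable function $y$ of $C$ with values in $\Cn_1$. The data carry no information on the global phase, so the error of $y$ is measured by
\[
d(z,y)=\min_{\theta}\|ye^{\ii\theta}-z\|_2=\sqrt{2(n-|z^*y|)}.
\]
Throughout, $n\to\infty$ and $\sigma=\sigma_n$ is any positive sequence with $\sigma=o(\sqrt n)$.

Boumal~\cite{boumal} studies three estimators. The first is the MLE $\hat x$, the global optimum of
\begin{align}
\max_{x\in\Cn_1}x^*Cx. \tag{P}\label{eq:P}
\end{align}
The second is Singer's \emph{eigenvector estimator}~\cite{singer} $\hat v=\sgn(v)$, where $v$ is a leading eigenvector of $C$ and $\sgn$ divides each entry by its modulus. The third is the \emph{generalized power method} (GPM) with inertia $\alpha\geq0$,
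\begin{align}
x_0=\hat v,\qquad x_{k+1}=\sgn\big((C+\alpha I)x_k\big), \label{eq:gpm}
\end{align}
which is designed to travel from $\hat v$ to $\hat x$. The inertia used in the experiments of~\cite{boumal} is $\alpha_0=\max(0,-\lambda_{\min}(C))$. The only error bound we take from the literature is the following.

\begin{lemma}\label{lem:crude}
The MLE satisfies $d(z,\hat x)\leq4\sigma\op{W}/\sqrt n$.
\end{lemma}
\begin{proof}
See~\cite[Lemma~4.1]{bbs}, restated as~\cite[Lemma~1]{boumal}.
\end{proof}

It is now known that $\hat x$ and $\hat v$ both attain the minimax squared error $(1+o(1))\sigma^2/2$~\cite{gz,zhang}. This leaves open what is gained by solving~\eqref{eq:P}, and whether it is best to solve it to the end. One experiment in~\cite[Fig.~6]{boumal} suggests a finer test: it records \emph{how often} the solution of~\eqref{eq:P} is closer to $z$ than $\hat v$ is. We study that frequency, first for $\hat v$ and then for every possible competitor.

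Say that $y$ \emph{beats} $y'$ if $d(z,y)<d(z,y')$. As in that experiment, $z$ is uniform on $\Cn_1$ and independent of $W$. For $\hat x$, $\hat v$ and $x_k$ this is immaterial, as the joint law of their errors is the same for every fixed $z$.\footnote{These estimators commute with conjugation of $C$ by diagonal unitary matrices, and almost surely they are well defined up to phase. Indeed, the value of~\eqref{eq:P} is a convex function of the off-diagonal entries of $C$, and $\hat x\hat x^*$ is unique wherever it is differentiable. Repeated eigenvalues and vanishing eigenvector entries occur only on a proper algebraic set. In~\eqref{eq:gpm}, an entry is left unchanged if the argument of $\sgn$ vanishes.} Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:eig}
$\Prob(\hat x\text{ beats }\hat v)=\Phi(\sigma/\sqrt8)+o(1)$.
\end{theorem}

The limit is about $0.64$ for $\sigma=1$ and $0.96$ for $\sigma=5$. A consistent advantage for the MLE is reported in~\cite{boumal} for $\sigma$ somewhat below $\sqrt n$. The theorem shows that this advantage is governed by $\sigma$ alone, and not by the proximity of $\sigma$ to $\sqrt n$.

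The main result allows the competitor to be arbitrary. It involves a second value of the inertia,
\[
\alpha_\star=(n^2\sigma^2/4)^{1/3},
\]
which exceeds $\alpha_0$ with high probability and is then admissible in~\cite[Alg.~1]{boumal}.

\begin{theorem}\label{thm:main}
With the supremum taken over all estimators,
\[
\sup_y\ \Prob(y\text{ beats }\hat x)=\Phi\Big(\frac{\sigma^3}{\sqrt{32}\,n}\Big)+o(1).
\]
If $\alpha=\alpha_\star$, the iterate $x_k$ attains this value for every fixed $k\geq4$. If $\alpha=\alpha_0$, then for every fixed $k\geq3$,
\[
\Prob(x_k\text{ beats }\hat x)=\Phi\Big(\chi_k\frac{\sigma^3}{\sqrt{32}\,n}\Big)+o(1),
\]
with explicit constants $\chi_k>0$; for instance, $\chi_3\approx0.75$.
\end{theorem}

Hence, for $\sigma\ll n^{1/3}$, no estimator does better against the MLE than a coin toss. For $\sigma\gg n^{1/3}$, GPM as run in~\cite{boumal} is, with high probability, closer to the signal after three iterations than the global optimum is.

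The margins in these contests are small, and we can compute them. Let $\risk(y)=\sup_z\E_z\,d(z,y)^2$ be the worst-case risk, and let $\risk_\star=\inf_y\risk(y)$ be the minimax risk.

\begin{theorem}\label{thm:risk}
The minimax risk is
\[
\risk_\star=\frac{n-1}{n}\,\frac{\sigma^2}{2}+\Big(\frac7{16}+o(1)\Big)\frac{\sigma^4}{n},
\]
and the excess risks of the eigenvector estimator and of the MLE are
\[
\risk(\hat v)-\risk_\star=(1+o(1))\frac{\sigma^4}{4n},\qquad
\risk(\hat x)-\risk_\star=(1+o(1))\frac{\sigma^8}{64n^3}.
\]
If $\alpha=\alpha_\star$, then $\risk(x_3)-\risk_\star=o(\sigma^8/n^3)$.
\end{theorem}

In relative terms, the MLE misses the minimax risk by only $(\sigma^2/n)^3/32$, against $\sigma^2/(2n)$ for the eigenvector estimator.

One geometric fact lies behind all three theorems. Given $C$, the law of $z$ has its mode at $\hat x$, but it is slightly skewed. To leading order, its center lies \emph{on the segment from $\hat x$ to $\hat v$}, a fraction $\sigma^2/(4n)$ of the way along. This shift has length about $\sigma^4/(8n^{3/2})$. The spread of $z$ along a given direction is of order $\sigma/\sqrt n$, and the two are comparable when $\sigma\asymp n^{1/3}$. With a large inertia, GPM follows the segment, so it passes the center on its way to the mode.

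Sections~\ref{sec:eig} and~\ref{sec:gpm} locate $\hat v$ and $x_k$ relative to $\hat x$. Section~\ref{sec:post} locates $z$, and Section~\ref{sec:compare} proves the theorems.

\subsection*{Related work}

After~\cite{boumal}, convergence of GPM to $\hat x$ was extended to $\sigma=O(n^{1/4})$ by Liu, Yue and So~\cite{lys}, and to $\sigma=O(\sqrt{n/\log n})$, without inertia, by Zhong and Boumal~\cite{zb}. We use neither convergence of GPM nor tightness of the semidefinite relaxation.

The closest results are those of Gao and Zhang~\cite{gz}. For $\sigma=o(\sqrt n)$, they prove $\risk_\star\geq(1-O((\sigma^2+1)/n))\,\sigma^2/2$. They also show that the MLE and GPM have squared error at most $(1+\delta)\sigma^2/2$ with high probability, where $\delta=O(((\sigma^2+\log n)/n)^{1/4})$. The constant $1/2$ is also attained by the semidefinite relaxation~\cite{gzsdp} and by the eigenvector estimator~\cite{zhang}. These papers allow missing measurements, which we do not. Their bounds do not separate the estimators from one another or from $\risk_\star$.

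For fixed $\sigma^2/n$, Javanmard, Montanari and Ricci-Tersenghi~\cite{jmr} compare Bayes, maximum likelihood and semidefinite estimators by methods of statistical mechanics, and predict that the MLE is not Bayes optimal. Perry et al.~\cite{pwbm} develop message passing as an improvement on power methods, and Yang, Wee and Fan~\cite{ywf} characterize the limiting Bayes error rigorously. These works describe squared errors up to $o(n)$. At $\sigma\asymp n^{1/3}$, the gap we need to resolve is of order $n^{-1/3}$.

Comparing estimators by the probability of being closer is due to Pitman~\cite{pitman}; see~\cite{gs} for the Bayesian version. The shift from posterior mode to posterior mean is a classical subject, treated in high dimension by Katsevich~\cite{katsevich}, and our vector $\mu$ in~\eqref{eq:mu} is the counterpart of the skew correction there. That theory concerns posteriors close to their Laplace approximation. Our shift may be many standard deviations long, so we argue instead by integration by parts, in the manner of Stein~\cite{stein}.

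\subsection*{Notation}

Set
\[
\varepsilon=\sigma/\sqrt n,\qquad \tau=\varepsilon^2/2,\qquad \kappa=\sigma^3/n=\varepsilon^3\sqrt n .
\]
We write $\odot$ for entrywise products; powers and moduli of vectors are also entrywise. $D_v$ is the diagonal matrix with diagonal $v$, and $\diag(X)$ is the diagonal of $X$, as a vector. Let $\Pi=\one\one^\top/n$ and $P=I-\Pi$. Define
\[
G=D_z^*WD_z/\sqrt n=A+\ii B,\qquad a=A\one,\qquad b=B\one,\qquad h=PBPa,
\]
so that $D_z^*CD_z/n=\Pi+\varepsilon G$. The real matrices $A$ (symmetric) and $B$ (antisymmetric) are independent. They have zero diagonal and independent $N(0,\frac1{2n})$ entries above it.

For a vector or matrix $X$, let $\nrm X=\|X\|_{\mathrm F}/\sqrt n$. Then $\nrm{\diag X}\leq\nrm X$ and $\nrm{XY}\leq\op X\nrm Y$. For matrices, $\nrm X_p=(\frac1n\tr(X^*X)^{p/2})^{1/p}$ is the normalized Schatten norm.

For a random scalar $X$ and a deterministic $\eta>0$, we write $X=O(\eta)$ if $X/\eta$ is bounded in $L^p$ for every $p<\infty$, and $X=o(\eta)$ if $X/\eta\to0$ in every such $L^p$. \emph{For vectors and matrices, these symbols refer to $\nrm X$.} Convergence in probability is denoted by $o_\Prob$, and $\lesssim$ hides constants independent of $n$. We use the semicircle law, the bounds $\op A,\op B=O(1)$, and $\op G\to2$ in probability~\cite{agz}.

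\section{The global optimum and the eigenvector method}\label{sec:eig}

We shall expand several vectors in powers of $\varepsilon$ and multiply the expansions entrywise. Since $\varepsilon$ may tend to zero arbitrarily slowly, we cannot use $\ell_\infty$ bounds to do so. The following notion replaces them.

Call a random vector \emph{polynomial} if it is $O(1)$, its entries are polynomials in the entries of $A$ and $B$ of degree bounded independently of $n$, and relabeling the indices of $A$ and $B$ relabels its entries. Examples are $\one$, $a$, $b$ and $h$. Call $v$ \emph{tame} if for every $k$ there is a polynomial vector $v'$ with $v-v'=O(\varepsilon^k)$. A tame $v$ has \emph{order} $k$ if $v=O(\varepsilon^k)$. A vector is \emph{bounded} if $\|v\|_\infty$ is at most a deterministic constant. For real $v$, let $[v]$ be the entrywise projection of $v$ to $[\frac12,\frac32]$.

\begin{lemma}\label{lem:tame}
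Tame vectors of order $k$ are preserved by sums, conjugation, and multiplication by $A$, $B$, $\Pi$ or bounded deterministic scalars. Furthermore:
\begin{enumerate}
\item[(a)] If $v,w$ are tame of orders $j,k$ and $v$ is bounded, then $v\odot w$ is tame of order $j+k$.
\item[(b)] If $v$ is bounded and tame of order $k$, then $\nrm{D_v}_p=O(\varepsilon^k)$ and $\|v\|_\infty=O(n^{1/p}\varepsilon^k)$ for every $p$.
\item[(c)] If $v=\one+O(\varepsilon)$ is real and tame, then $v-[v]=O(\varepsilon^k)$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apdx}.
\end{proof}

Let $p_k$ be the Taylor polynomial of degree $k$ of $\zeta\mapsto\sgn(1+\zeta)$ at $0$, in the variables $\Re\zeta,\Im\zeta$. Thus $p_1(\zeta)=1+\ii\Im\zeta$ and $p_2(\zeta)=p_1(\zeta)-\ii\,\Re\zeta\,\Im\zeta-\frac12(\Im\zeta)^2$. For all $\zeta,\zeta'\in\mathbb C$, and whatever unit value is given to $\sgn0$,
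\begin{align}
|\sgn(1+\zeta)-p_k(\zeta')|\lesssim|\zeta-\zeta'|+|\zeta'|^{k+1}. \label{eq:sgn}
\end{align}
This is clear if $|\zeta'|>\frac12$. Otherwise, use Taylor's theorem and the inequality $|\sgn x-\sgn y|\leq2|x-y|/|y|$ from~\cite{lys} (see also~\cite[App.~C]{boumal}).

Choose the phase of $\hat x$ so that $z^*\hat x\geq0$, and write its error as
\[
w=\bar z\odot\hat x=c+\ii s,\qquad \Pi c=m\one,\quad m\geq0,\qquad \Pi s=0,
\]
with $c,s$ real. The data, seen from $\hat x$, form the matrix
\[
M=D_{\hat x}^*CD_{\hat x}/n=D_w^*(\Pi+\varepsilon G)D_w=R+\ii J,
\]
with $R$ real symmetric and $J$ real antisymmetric. Note that $M$ is a function of $C$ alone. Optimality of $\hat x$ in each coordinate shows that $\ell=M\one$ has real positive entries. In particular, $J\one=0$ and $R\one=\ell$.

\begin{lemma}\label{lem:w}
The vector $w$ is tame, and
\[
w=\one+\ii\varepsilon b+\varepsilon^2\big(\ii(A-D_a)b-\tfrac12b^2\big)+O(\varepsilon^3).
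\]
\end{lemma}
\begin{proof}
We have $(\Pi+\varepsilon G)w=\ell\odot w$ and $\Pi w=\one-\frac12\Pi|w-\one|^2$. Hence
\[
w=\sgn(\one+\Psi(w)),\qquad \Psi(v)=\varepsilon Gv-\tfrac12\Pi|v-\one|^2 .
\]
By Lemma~\ref{lem:crude}, $w=\one+O(\varepsilon)$. Suppose $w'$ is polynomial and $w-w'=O(\varepsilon^k)$ with $k\geq1$. Then $\Psi(w')$ is polynomial and $O(\varepsilon)$, and $\Psi(w)-\Psi(w')=O(\varepsilon^{k+1})$. By~\eqref{eq:sgn} and the moment bound~\eqref{eq:hyper} in the appendix, the polynomial vector $p_k(\Psi(w'))$ is within $O(\varepsilon^{k+1})$ of $w$. By induction, $w$ is tame. The step with $w'=\one$ gives $w=\one+\ii\varepsilon b+O(\varepsilon^2)$, and the step with $w'=\one+\ii\varepsilon b$ gives the stated expansion.
\end{proof}

\begin{lemma}\label{lem:M}
We have $\op{M-\Pi}=O(\varepsilon)$, and $R-\Pi$ and $J$ map tame vectors of order $k$ to tame vectors of order $k+1$. The matrix
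\[
M'=M-\Pi-\varepsilon(A+\ii PBP)
\]
satisfies $M'=O(\varepsilon^2)$, and $M'v=O(\varepsilon^2)$ for every tame $v$. In particular, $\ell$ is tame and $\ell=\one+\varepsilon a+O(\varepsilon^2)$.
\end{lemma}
\begin{proof}
Write $M-\Pi=(D_{w-\one}^*\Pi D_w+\Pi D_{w-\one})+\varepsilon D_w^*GD_w$. The bracket has operator norm at most $2\nrm{w-\one}$. With Lemma~\ref{lem:tame}, this gives the first sentence. By Lemma~\ref{lem:w}, the bracket equals
\[
\ii\varepsilon(\one b^\top-b\one^\top)/n=\ii\varepsilon(PBP-B)
\]
up to a matrix of operator norm $O(\varepsilon^2)$. The rest of $M'$ is $\varepsilon(D_{w-\one}^*GD_w+GD_{w-\one})$. This is $O(\varepsilon^2)$, and so is its product with a tame vector, by Lemma~\ref{lem:tame}(a).
\end{proof}

We describe any other estimator $y$ by its \emph{offset} from the MLE:
\[
\delta(y)=\bar{\hat x}\odot y-\one,\qquad\text{with the phase of $y$ chosen so that }\hat x^*y\geq0 .
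\]
The offset $\delta=\delta(y)$ is a function of $C$. It satisfies
\begin{align}
\|\delta\|_2=d(\hat x,y),\qquad \Re\delta=-\tfrac12|\delta|^2,\qquad \one^\top\delta=-\tfrac12\|\delta\|_2^2. \label{eq:offset}
\end{align}
The choice of phase is easy to track. If $\eta\to0$ and $g=O(1)$ is real, then for any choice of the phase of $y$,
\begin{align}
\bar{\hat x}\odot y=\one+\ii\eta g+o(\eta)\quad\Longrightarrow\quad\delta(y)=\ii\eta Pg+o(\eta). \label{eq:align}
\end{align}
Indeed, \eqref{eq:sgn} gives $\sgn(\hat x^*y)=1+\ii\eta\,\one^\top g/n+o(\eta)$, and we divide $y$ by this number.

\begin{lemma}\label{lem:eig}
The eigenvector estimator has offset $\delta(\hat v)=\ii\varepsilon^2h+o(\varepsilon^2)$.
\end{lemma}
\begin{proof}
The event $\varepsilon\op G>\frac14$ has probability $O(\varepsilon^k)$ for every $k$. By Cauchy--Schwarz it does not affect the estimates, so we work on its complement. Let $(\lambda,u)$ be the leading eigenpair of $\Pi+\varepsilon G$. Then $|\lambda-1|\leq\varepsilon\op G$, which forces $\Pi u\neq0$. Normalize $\Pi u=\one$, so that $\lambda u=\one+\varepsilon Gu$ and $\lambda u=\sum_{j\geq0}(\varepsilon G/\lambda)^j\one$. Applying $\Pi$ gives $\lambda=1+\varepsilon a_0+O(\varepsilon^2)$, where $a_0=\one^\top a/n$. Therefore
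\[
\lambda u=\one+(\varepsilon-\varepsilon^2a_0)G\one+\varepsilon^2G^2\one+O(\varepsilon^3).
\]
Now $\Im G^2\one=Ab+Ba$ and $Ba-a_0b=BPa$. Apply~\eqref{eq:sgn} with $k=2$ and compare with Lemma~\ref{lem:w}:
\[
\bar z\odot\hat v=\sgn(u)=w+\ii\varepsilon^2BPa+O(\varepsilon^3).
\]
Multiply entrywise by $\bar w=\one+O(\varepsilon)$, and conclude with Lemma~\ref{lem:tame}(a) and~\eqref{eq:align}.
\end{proof}

\section{The generalized power method}\label{sec:gpm}

Near $\hat x$, a step of GPM multiplies the offset by roughly $\alpha/n+\varepsilon A$. Assume that $\alpha$ is a function of $C$ and that, for a deterministic $\rho>0$,
\begin{align}
\alpha/n=\rho+o(\rho),\qquad\rho\to0,\qquad\varepsilon/\rho\to\beta<\infty. \label{eq:rho}
\end{align}
For $\alpha_\star$, this holds with $\rho=(\varepsilon^2/4)^{1/3}$ and $\beta=0$. For $\alpha_0$, it holds with $\rho=2\varepsilon$ and $\beta=\frac12$. Indeed, by interlacing, $\lambda_{\min}(\Pi+\varepsilon G)/\varepsilon$ lies between the two smallest eigenvalues of $G$, and both are $-2+o(1)$.

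\begin{lemma}\label{lem:gpm}
Under~\eqref{eq:rho}, for every fixed $k\geq0$,
\[
\delta(x_k)=\ii\varepsilon^2\rho^kh_k+o(\varepsilon^2\rho^k),\qquad h_k=(I+\beta PAP)^kh .
\]
\end{lemma}
\begin{proof}
The case $k=0$ is Lemma~\ref{lem:eig}. Assume the claim for $k$, and put $\eta=\varepsilon^2\rho^k$ and $\delta=\delta(x_k)$. Then
\[
\bar{\hat x}\odot x_{k+1}=\sgn(\tilde\ell+\zeta),\qquad\tilde\ell=\ell+\tfrac\alpha n\one,\qquad\zeta=(M+\tfrac\alpha nI)\delta .
\]
By~\eqref{eq:offset}, $\Pi\delta=O(\eta^2)=o(\rho\eta)$. By Lemma~\ref{lem:M}, it follows that $\zeta=\zeta'+o(\rho\eta)$, where $\zeta'$ is the polynomial vector
\[
\zeta'=\rho\eta\,\big(\ii(I+\beta A)h_k-\beta PBPh_k\big).
\]
At indices with $\ell_i\geq\frac14$, apply~\eqref{eq:sgn} to $\zeta_i/\tilde\ell_i$ and $\zeta_i'$:
\[
|\sgn(\tilde\ell_i+\zeta_i)-1-\ii\Im\zeta_i'|\lesssim|\zeta_i-\zeta_i'|+\min(1,|\tilde\ell_i-1|)\,|\zeta_i'|+|\zeta_i'|^2 .
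\]
Since $\tilde\ell=\one+O(\rho)$, the vector on the right is $o(\rho\eta)$, by Cauchy--Schwarz and~\eqref{eq:hyper}. By Lemma~\ref{lem:tame}(c), the remaining indices form a fraction $O(\varepsilon^j)$ for every $j$. As $\rho\eta\gtrsim\varepsilon^{k+3}$, they contribute $o(\rho\eta)$ too. Now use~\eqref{eq:align} and $Ph_k=h_k$.
\end{proof}

The length of $h_k$ and its angle with $h$ are given by the numbers
\[
\omega_j=\E(1+\beta S)^j=\sum_{l\geq0}\binom j{2l}\frac1{l+1}\binom{2l}l\Big(\frac{\beta^2}2\Big)^l\geq1,
\]
where $S$ has the semicircle law of variance $\frac12$.

\begin{lemma}\label{lem:moments}
$\inner{h_k}{h}/n=\omega_k/4+o(1)$ and $\nrm{h_k}^2=\omega_{2k}/4+o(1)$. In particular, $\nrm h=\frac12+o(1)$.
\end{lemma}
\begin{proof}
Given $A$, the vector $h$ is centered Gaussian with covariance
\[
\big(\|Pa\|_2^2\,P-Pa(Pa)^\top\big)/(2n),
\]
and $\nrm{Pa}^2=\frac12+o(1)$. Let $Q=(I+\beta PAP)^j$. Then $\inner h{Qh}/n$ has conditional mean $\tr Q/(4n)+o(1)$ and conditional variance $O(1/n)$. By the semicircle law, $\tr Q/n\to\omega_j$ in probability. All moments are bounded, so the convergence holds in every $L^p$.
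\end{proof}

\section{About the position of the signal given the data}\label{sec:post}

Given $C$, the signal has density proportional to $\exp(z^*Cz/\sigma^2)$ on $\Cn_1$. Let $\partial_j$ be the derivative with respect to $\arg z_j$, with $C$ held fixed, and let $\partial U=(\partial_jU_i)_{ij}$ for a vector $U$. The gradient of the log-density is $\xi/\tau$, where
\[
\xi=\Im(\bar z\odot Cz)/n=\varepsilon b,\qquad\partial\xi=-L,\qquad L=P+\varepsilon(D_a-A).
\]
Integration by parts on the torus gives, for smooth $\varphi$,
\begin{align}
\E[\xi_j\varphi\mid C]=-\tau\,\E[\partial_j\varphi\mid C]. \label{eq:ibp}
\end{align}
For a real matrix $X$ that depends on $C$, and smoothly on $z$, define
\[
\St(X)=X\xi+\tau\dv X,\qquad(\dv X)_i=\textstyle\sum_j\partial_jX_{ij}.
\]
The next lemma is the usual variance formula for a divergence.

\begin{lemma}\label{lem:stein}
We have $\E[\St(X)\mid C]=0$. If the real vector $u$ is a function of $C$ and $U=X^\top u$, then
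\[
\E\inner u{\St(X)}^2\leq\tau\,\E\inner U{LU}+\tau^2\,\E\|\partial U\|_{\mathrm F}^2 .
\]
\end{lemma}
\begin{proof}
The first claim is~\eqref{eq:ibp}. For a vector field $V$, let $Y_V=\inner V\xi+\tau\sum_j\partial_jV_j$, so that $\inner u{\St(X)}=Y_U$. By~\eqref{eq:ibp}, $\E[Y_V\varphi]=-\tau\E\sum_jV_j\partial_j\varphi$. Also, $\partial_iY_U=Y_{\partial_iU}-(LU)_i$. Applying the former identity twice,
\[
\E Y_U^2=\tau\E\inner U{LU}-\tau\sum_i\E[U_iY_{\partial_iU}]=\tau\E\inner U{LU}+\tau^2\,\E\sum_{i,j}\partial_jU_i\,\partial_iU_j .
\]
The last sum is at most $\|\partial U\|_{\mathrm F}^2$.
\end{proof}

The central step is to write the error of the MLE as such a divergence, plus a vector determined by the data. That vector turns out to be parallel to the offset of $\hat v$.

\begin{lemma}\label{lem:repr}
There are a vector $\mu$, which is a function of $C$, and a matrix $X$ as above, such that
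\[
s=\St(X)+\mu+O(\varepsilon^5),\qquad\mu=-\tfrac14\varepsilon^4h+o(\varepsilon^4).
\]
Both $\op X$ and $\sup_{\|u\|_2=1}\|\partial(X^\top u)\|_{\mathrm F}$ are $O(1)$. If $\varepsilon\leq n^{-1/8}$, then $\op{X-P}=o(1)$.
\end{lemma}

\begin{proof}
Orders of tame vectors are counted throughout with Lemmas~\ref{lem:tame} and~\ref{lem:M}.

\emph{Step 1: solving for $s$ in terms of $\xi$.} Since $\Pi+\varepsilon G=D_wMD_w^*$,
\[
\xi=\Im(w\odot M\bar w)=s\odot(Rc+Js)+c\odot(Jc-Rs).
\]
The vectors $s$ and $\one-c=\frac12|w-\one|^2$ are bounded and tame, of orders $1$ and $2$. Substitute $c=\one-\frac12s^2-\frac12(\one-c)^2$, use $J\one=0$ and $R\one=\ell$, and replace $\ell$ by $[\ell]$. This gives
\begin{align}
(D_{[\ell]}-R)s=\xi+H(s)s+O(\varepsilon^5), \label{eq:seq}
\end{align}
where
\[
H(v)=\tfrac12JD_v-D_vJ+\tfrac12D_vRD_v-\tfrac12D_v^2R .
\]
The matrix $H(s)$ raises the order of tame vectors by two. Define
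\[
F=P(R-\Pi+I-D_{[\ell]})P,\qquad K=P+F+F^2+F^3 .
\]
These are symmetric functions of $C$, with operator norm $O(1)$, and $F$ raises the order of tame vectors by one. Since $K(D_{[\ell]}-R)P=K(P-F)=P-F^4$ and $Ps=s$, multiplying~\eqref{eq:seq} by $K$ yields
\[
s=K\xi+KH(s)s+O(\varepsilon^5).
\]
In particular, $s-K\xi$ is tame of order $3$.

The vector $s$ is not smooth in $z$ where $z^*\hat x=0$, so we replace it by $t=ms$. Writing $w_i=e^{\ii\theta_i}$, we have $t_i=\frac1n\sum_j\sin(\theta_i-\theta_j)$. This is smooth in $z$, with
\[
\partial t=-\Lambda,\qquad\Lambda=mD_c-(cc^\top+ss^\top)/n,\qquad\op\Lambda\leq2,\qquad\nrm{\Lambda-P}_4=O(\varepsilon^2).
\]
The difference $t-s=\Pi(c-\one)\odot s$ is bounded and tame of order $3$. Hence
\begin{align}
s=X_0\xi+O(\varepsilon^5)=\St(X_0)-\tau\dv X_0+O(\varepsilon^5),\qquad X_0=K+KH(t)K. \label{eq:X0}
\end{align}

\emph{Step 2: expanding $K$.} We have $\nrm F_p=O(\varepsilon)$ for every $p$. By Lemma~\ref{lem:M} and $(A-D_a)\one=0$, also $F=\varepsilon(A-D_a)+O(\varepsilon^2)$. H\"older's inequality for Schatten norms then gives
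\begin{align}
K=P+\varepsilon(A-D_a)+O(\varepsilon^2),\qquad\diag K=(1-\tfrac1n)\one-\varepsilon a+O(\varepsilon^2). \label{eq:K}
\end{align}

\emph{Step 3: computing the divergence.} If $X_1,X_2$ are held fixed, then $\dv(X_1D_tX_2)=-X_1\diag(X_2\Lambda)$. By the product rule,
\begin{align*}
-\dv X_0=K\Big(&\tfrac12J\diag(K\Lambda)-\diag(JK\Lambda)\\
&+\tfrac12\diag(RD_tK\Lambda)+\tfrac12D_tR\diag(K\Lambda)-\diag(D_tRK\Lambda)\Big).
\end{align*}
Replacing $K\Lambda$ by $KP=K$ changes each of the five terms by $O(\varepsilon^3)$. For the first two, use $\op J=O(\varepsilon)$. For the third and fifth, use H\"older's inequality with $\nrm{D_t}_4=O(\varepsilon)$. For the fourth, use $\op{D_tR}\leq\nrm t+\op{R-\Pi}=O(\varepsilon)$.

After this replacement, the last three terms are linear in $t$. By~\eqref{eq:K},
\[
R\diag K=\tfrac{\tr K}n\one+(1-\tfrac1n)(\ell-\one)-\varepsilon(R-\Pi)a+O(\varepsilon^3).
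\]
Thus $D_tR\diag K=D_\nu t+O(\varepsilon^3)$, with $\nu=\frac{\tr K}n\one+(1-\frac1n)([\ell]-\one)$. Define
\begin{align}
\mu=\tau K\big(\tfrac12J\diag K-\diag(JK)\big),\qquad N=\tfrac12R\odot K+\tfrac12D_\nu-D_{\diag(RK)}. \label{eq:mu}
\end{align}
Both are functions of $C$. By Schur's inequality $\op{R\odot K}\leq\op R\op K$, we have $\op N=O(1)$. Since $t=K\xi+O(\varepsilon^3)$,
\[
-\tau\dv X_0=\mu+\tau KNt+O(\varepsilon^5)=\mu+\tau KNK\xi+O(\varepsilon^5).
\]
The matrix $KNK$ has zero divergence. So~\eqref{eq:X0} becomes $s=\St(X)+\mu+O(\varepsilon^5)$, with $X=X_0+\tau KNK$.

\emph{Step 4: identifying $\mu$.} By~\eqref{eq:K}, $J\one=0$ and Lemma~\ref{lem:M},
\[
J\diag K=-\varepsilon Ja+O(\varepsilon^3)=-\varepsilon^2h+O(\varepsilon^3).
\]
The matrices $JP=J$ and $JD_a$ have zero diagonal, so
\[
\diag(JK)=\varepsilon\diag(JA)+O(\varepsilon^3)=\varepsilon^2\diag(PBPA)+O(\varepsilon^3).
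\]
Here $\nrm{PBP-B}=O(n^{-1/2})$, and each $(BA)_{ii}=\sum_jB_{ij}A_{ij}$ is $O(n^{-1/2})$ by independence. Hence $\diag(JK)=o(\varepsilon^2)$. As $Kh=h+O(\varepsilon)$, we obtain $\mu=-\frac14\varepsilon^4h+o(\varepsilon^4)$.

\emph{Step 5: bounding $X$.} Since $\|t\|_\infty\leq1$, we have $\op X=O(1)$. The Jacobian $\partial(X^\top u)$ is a sum of a bounded number of terms $X_2^\top D_{X_1^\top u}\Lambda$, with $\op{X_1},\op{X_2}=O(1)$. Each has Frobenius norm at most $2\op{X_1}\op{X_2}\|u\|_2$. Finally, if $\varepsilon\leq n^{-1/8}$, then $\|t\|_\infty$ and $\|[\ell]-\one\|_\infty$ are $o(1)$ by Lemma~\ref{lem:tame}(b). Then so are $\op F$, $\op{H(t)}$ and $\op{X-P}$.
\end{proof}

Conditional expectation is a contraction in every $L^p$, so Lemmas~\ref{lem:stein} and~\ref{lem:repr} give
\begin{align}
\E[s\mid C]=-\tfrac14\varepsilon^4h+o(\varepsilon^4). \label{eq:mean}
\end{align}
The offset that cancels this mean error is $\frac\ii4\varepsilon^4h$. By Lemma~\ref{lem:eig}, that is $\sigma^2/(4n)$ times the offset of $\hat v$, to leading order. We also need the fluctuations of $s$, along a direction that a competitor may choose after seeing the data.

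\begin{lemma}\label{lem:clt}
For each $n$, let $u$ be a real unit vector that is a function of $C$ and is orthogonal to $\one$. There are random variables $Z$, converging in law to $N(0,1)$, such that
\[
\frac{\inner us}{\sqrt\tau}=Z-\frac{\kappa}{\sqrt8}\,\frac{\inner uh}{\sqrt n}+o_\Prob(1+\kappa).
\]
\end{lemma}
\begin{proof}
We have $\varepsilon^4\sqrt n/\sqrt\tau=\sqrt2\,\kappa$. By Lemma~\ref{lem:repr}, it therefore suffices to show that $\inner u{\St(X)}/\sqrt\tau=Z+o_\Prob(1+\kappa)$. We split the values of $n$ into two sets.

If $\varepsilon>n^{-1/8}$, then $\kappa>n^{1/8}$. Since $\op L=O(\sqrt{\log n})$, Lemma~\ref{lem:stein} gives $\inner u{\St(X)}/\sqrt\tau=o_\Prob(\kappa)$. Any asymptotically normal $Z$ will do, such as $\sqrt2\,b_1$.

If $\varepsilon\leq n^{-1/8}$, take $Z=\inner u\xi/\sqrt\tau$. Here $\op{L-P}=o(1)$. We have $\St(X)=\xi+\St(X-P)$, and Lemmas~\ref{lem:stein} and~\ref{lem:repr} give $\E\inner u{\St(X-P)}^2=o(\tau)$. By~\eqref{eq:ibp}, the characteristic function $\phi$ of $Z$ satisfies
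\[
\phi'(\lambda)=-\lambda\,\E\big[\inner u{Lu}e^{\ii\lambda Z}\big]=-\lambda\phi(\lambda)+o(1),
\]
uniformly on compact sets. Hence $\phi(\lambda)\to e^{-\lambda^2/2}$.
\end{proof}

\section{Comparison with the global optimum}\label{sec:compare}

For an estimator $y$, let $\Gamma(y)=d(z,y)^2-d(z,\hat x)^2$, so that $y$ beats $\hat x$ exactly when $\Gamma(y)<0$. Put
\[
d_0=d(z,\hat x),\qquad\Omega=\{d_0\leq\sqrt n/4\},\qquad\gamma_i=1-c_i+10\,d_0/\sqrt n .
\]
The vector $\gamma$ is bounded and nonnegative. By Lemmas~\ref{lem:crude} and~\ref{lem:tame}(b), for every $p$,
\begin{align}
\Prob(\Omega^c)\lesssim\varepsilon^p,\qquad\frac1n\sum_i\E\gamma_i^p\lesssim\varepsilon^p. \label{eq:gamma}
\end{align}

\begin{lemma}\label{lem:loss}
Let $\delta=\delta(y)$ and $q=\Im\delta$. On $\Omega$,
\[
0\leq2\inner sq+\|\delta\|_2^2-\Gamma(y)\leq\sum_i\gamma_i|\delta_i|^2 .
\]
\end{lemma}
\begin{proof}
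Let $d_1=\|\delta\|_2\leq\sqrt{2n}$. With our choices of phases, \eqref{eq:offset} gives
\[
z^*y=\sum_iw_i(1+\delta_i)=n-\tfrac12d_0^2-\tfrac12d_1^2+\sum_i(w_i-1)\delta_i .
\]
The last sum has modulus at most $d_0d_1$ and real part $\frac12\sum_i(1-c_i)|\delta_i|^2-\inner sq$. Therefore
\[
2\inner sq+d_1^2-\Gamma(y)=\sum_i(1-c_i)|\delta_i|^2+2\big(|z^*y|-\Re z^*y\big).
\]
The last term is nonnegative, and we must bound it by $10d_0d_1^2/\sqrt n$. If $d_1\leq\sqrt n/2$, then $\Re z^*y\geq n/2$, and the term is at most $(\Im z^*y)^2/\Re z^*y\leq2d_0^2d_1^2/n$. If $d_1>\sqrt n/2$, use that $z^*y$ is within $\frac12d_0^2+d_0d_1$ of the nonnegative number $n-\frac12d_1^2$. The term is then at most $2d_0^2+4d_0d_1\leq5d_0d_1$. Both bounds suffice.
\end{proof}

\begin{lemma}\label{lem:duel}
Assume~\eqref{eq:rho}, fix $k\geq0$, and let $r=4\rho^k/\varepsilon^2$. Then
\begin{align}
\E\,\Gamma(x_k)=\frac{\sigma^8}{64n^3}\big(r^2\omega_{2k}-2r\omega_k+o(r+r^2)\big). \label{eq:duelmean}
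\end{align}
If $r$ has a limit in $[0,\infty]$ other than $2\omega_k/\omega_{2k}$, then $\Prob(\Gamma(x_k)=0)\to0$ and
\begin{align}
\Prob(x_k\text{ beats }\hat x)=\Phi(\Delta)+o(1),\qquad\Delta=\kappa\,\frac{2\omega_k-r\omega_{2k}}{\sqrt{128\,\omega_{2k}}}. \label{eq:duelprob}
\end{align}
\end{lemma}
\begin{proof}
Let $\eta=\varepsilon^2\rho^k=r\varepsilon^4/4$, $\delta=\delta(x_k)$ and $q=\Im\delta$. By Lemmas~\ref{lem:gpm} and~\ref{lem:moments}, both $\|\delta\|_2^2$ and $\|q\|_2^2$ equal $n\eta^2(\omega_{2k}/4+o(1))$, and $\inner qh=n\eta(\omega_k/4+o(1))$. Since $\gamma$ is bounded, \eqref{eq:gamma} and~\eqref{eq:hyper} give
\[
\sum_i\gamma_i|\delta_i|^2\leq2\eta^2\sum_i\gamma_i(h_k)_i^2+o(n\eta^2)=o(n\eta^2).
\]
Off $\Omega$, all terms in Lemma~\ref{lem:loss} are at most a constant times $n$. This is negligible by~\eqref{eq:gamma}, because $\eta\gtrsim\varepsilon^{k+2}$. Hence
\[
\Gamma(x_k)=2\inner sq+\tfrac14n\eta^2\omega_{2k}+o(n\eta^2).
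\]
As $q$ is a function of $C$, taking expectations and using~\eqref{eq:mean} gives~\eqref{eq:duelmean}.

Next, apply Lemma~\ref{lem:clt} with $u=q/\|q\|_2$, which is orthogonal to $\one$ by~\eqref{eq:offset}. (If $q=0$, take any admissible $u$.) This gives
\[
\frac{\Gamma(x_k)}{2\sqrt\tau\,\|q\|_2}=Z-\Delta+o_\Prob(1+\kappa+\kappa r).
\]
The assumption on $r$ implies $\kappa(1+r)\lesssim|\Delta|$. The remaining claims follow by passing to subsequences along which $\Delta$ converges in $[-\infty,\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Take $k=0$ in Lemma~\ref{lem:duel}. Then $r=4/\varepsilon^2\to\infty$, $\omega_0=1$ and $\kappa r=4\sigma$. So $\Delta=-(1+o(1))\sigma/\sqrt8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\alpha=\alpha_\star$, all $\omega_j$ equal $1$ and $r=\rho^{k-3}$. If $k\geq4$, then $r\to0$ and $\Delta=(1+o(1))\kappa/\sqrt{32}$. For $\alpha=\alpha_0$, we have $r=2^{k+2}\varepsilon^{k-2}$. If $k\geq3$, then $r\to0$, and~\eqref{eq:duelprob} gives the claim with
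\[
\chi_k=\omega_k/\sqrt{\omega_{2k}}\quad\text{evaluated at }\beta=\tfrac12 .
\]
For example, $\omega_3=11/8$ and $\omega_6=1717/512$.

It remains to prove the upper bound for an arbitrary sequence of estimators $y$. Passing to a subsequence, assume that $\kappa$ has a limit. If the limit is infinite, there is nothing to prove. Otherwise $\varepsilon\lesssim n^{-1/6}$, and by~\eqref{eq:gamma} the event $\Omega\cap\{\|\gamma\|_\infty\leq1\}$ has probability tending to one. On that event, Lemma~\ref{lem:loss} gives $\Gamma(y)\geq2\inner sq$. So $y$ can beat $\hat x$ only if $q\neq0$ and $\inner us<0$, where $u=q/\|q\|_2$. By Lemmas~\ref{lem:clt} and~\ref{lem:moments}, this requires
\[
Z<\frac\kappa{\sqrt8}\nrm h+o_\Prob(1)=\frac\kappa{\sqrt{32}}+o_\Prob(1),
\]
which has probability $\Phi(\kappa/\sqrt{32})+o(1)$.
\end{proof}

\begin{remark}
With inertia $\alpha_0$, three iterations are needed. Lemma~\ref{lem:duel} shows that $\hat x$ beats $x_1$ with probability $\Phi(3\sigma^2/(4\sqrt n))+o(1)$. For $x_2$, we have $r=16>2\omega_2/\omega_4$, so $\hat x$ beats $x_2$ with probability tending to one when $\sigma\gg n^{1/3}$.
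\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We first bound $\risk_\star$ from below. Let $y$ be any estimator, and put $\tilde s=\E[s\mid C]$ and $\tilde\gamma=\E[\gamma\mid C]$. By Lemma~\ref{lem:loss} and~\eqref{eq:gamma},
\[
\E\,\Gamma(y)\geq\E\sum_i\big(2\tilde s_iq_i+(1-\tilde\gamma_i)|\delta_i|^2\big)-o(n\varepsilon^8).
\]
If $\tilde\gamma_i\leq\sqrt\varepsilon$, the $i$th term is at least $-\tilde s_i^2/(1-\sqrt\varepsilon)$, because $|q_i|\leq|\delta_i|$. The other terms are bounded, and their expected number is $O(n\varepsilon^9)$, by~\eqref{eq:gamma} with $p=18$. By~\eqref{eq:mean} and Lemma~\ref{lem:moments}, $\E\|\tilde s\|_2^2=(1+o(1))n\varepsilon^8/64$. The worst-case risk is at least the average risk, with equality for $\hat x$ and $x_k$. Therefore, uniformly in $y$,
\[
\risk(y)\geq\risk(\hat x)-(1+o(1))\frac{\sigma^8}{64n^3}.
\]
For $\alpha=\alpha_\star$ and $k=3$, we have $r=1$, and~\eqref{eq:duelmean} shows that $x_3$ attains this bound. This proves the claims about $\hat x$ and $x_3$. For $k=0$, \eqref{eq:duelmean} gives $\risk(\hat v)-\risk(\hat x)=(1+o(1))\sigma^4/(4n)$, which proves the claim about $\hat v$.

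Since $\sigma^8/n^3=o(n\varepsilon^4)$, it remains to compute $\risk(\hat x)$ up to $o(n\varepsilon^4)$. With $t=ms$ as before,
\begin{align}
d(z,\hat x)^2=\|t\|_2^2+(1-m^2)\|s\|_2^2+\|\one-c\|_2^2. \label{eq:three}
\end{align}
By Lemma~\ref{lem:w}, $s=\varepsilon b+O(\varepsilon^2)$ and $\one-c=\frac12\varepsilon^2b^2+O(\varepsilon^3)$. Moreover, $\nrm b^2=\frac12+o(1)$ and $\E b_i^4\to\frac34$. So $1-m^2=\frac12\varepsilon^2+o(\varepsilon^2)$, and the last two terms of~\eqref{eq:three} have means $(\frac14+o(1))n\varepsilon^4$ and $(\frac3{16}+o(1))n\varepsilon^4$.

For the first term, \eqref{eq:ibp} gives $\E\inner t\xi=\tau\,\E\tr\Lambda=\tau(n\E m^2-1)$. Also, $\E\|\xi\|_2^2=\tau(n-1)$. Thus
\[
\E\|t\|_2^2=\tau(n-1)-2\tau n\,\E(1-m^2)+\E\|t-\xi\|_2^2 .
\]
By Lemma~\ref{lem:w}, $t-\xi=\varepsilon^2(A-D_a)b+O(\varepsilon^3)$. The entries of $(A-D_a)b$ are $\sum_jA_{ij}(b_j-b_i)$, and their second moment tends to $\frac12$. The last two terms in the display therefore cancel up to $o(n\varepsilon^4)$. Altogether, $\risk(\hat x)=\tau(n-1)+(\frac7{16}+o(1))n\varepsilon^4$.
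\end{proof}

\section{Perspectives and conclusions}

As the noise grows, the benefit of solving~\eqref{eq:P} changes twice. For $\sigma\ll1$, the MLE and the eigenvector estimator win equally often. For $1\ll\sigma\ll n^{1/3}$, the MLE almost always beats the eigenvector estimator, and no estimator has an edge on the MLE. For $n^{1/3}\ll\sigma\ll\sqrt n$, it is better to stop GPM early. The inertia, which serves in~\cite{boumal} to make the cost increase monotonically, also has a statistical role: it keeps the iterates on the side of $\hat x$ where the signal is more likely to be.

Our expansions require $\sigma/\sqrt n\to0$ and do not cover a fixed ratio. They also use the complete measurement graph and the Gaussian likelihood. It would be interesting to know whether the center of the posterior still lies between the MLE and the spectral estimator on other graphs, or for synchronization of rotations in higher dimension.

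\appendix

\section{Rules for tame vectors}\label{apdx}

The entries of a polynomial vector $v$ are identically distributed, and they are polynomials of bounded degree in Gaussian variables. All $L^p$ norms of such polynomials are equivalent, with constants depending only on $p$ and the degree~\cite[Thm.~5.10]{janson}. Thus
\begin{align}
\|v_i\|_{L^p}\lesssim\|v_i\|_{L^2}=\big(\E\nrm v^2\big)^{1/2}. \label{eq:hyper}
\end{align}
By H\"older's inequality, the entrywise product of polynomial vectors that are $O(\eta)$ and $O(\eta')$ is polynomial and $O(\eta\eta')$.

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
The linear operations listed preserve polynomial vectors and have operator norm $O(1)$. This gives the first statement.

(a) Fix $l\geq j+k$, and choose polynomial $v',w'$ within $O(\varepsilon^{2l})$ of $v,w$. Then $v'\odot w'$ is polynomial and $O(\varepsilon^{j+k})$. Write
\[
v\odot w-v'\odot w'=v\odot(w-w')+(v-v')\odot w' .
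\]
The first term is $O(\varepsilon^{2l})$, because $v$ is bounded. For the second, Cauchy--Schwarz gives
\[
\nrm{(v-v')\odot w'}^2\leq\nrm{v-v'}\cdot\nrm{(v-v')\odot|w'|^2}.
\]
The last factor is $O(1)$, by boundedness of $v$ and~\eqref{eq:hyper}. So the second term is $O(\varepsilon^l)$. As $l$ is arbitrary, the claim follows.

(b) By (a), $v^p=O(\varepsilon^{kp})$ for every positive integer $p$. Now use $\nrm{D_v}_p\leq\nrm{D_v}_{2p}=\nrm{v^p}^{1/p}$ and $\|v\|_\infty\leq n^{1/p}\nrm{D_v}_p$.

(c) For $k\geq1$, choose a real polynomial $v'$ within $O(\varepsilon^k)$ of $v$. Then $v'=\one+O(\varepsilon)$, and entrywise $|v-[v]|\leq|v-v'|+|2(v'-\one)|^k$. The right side is $O(\varepsilon^k)$ by~\eqref{eq:hyper}.
\end{proof}

\end{document}
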